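# Near-Tight Regret Limits for Sparse Ratio Learning under Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Federated Learning (FL) must decide what fraction of the model each client trains. FedLPS learns this sparse ratio with a bandit whose reward is a difference of consecutive accuracy reports divided by a cost. Consecutive rewards therefore share an error, and regret limits that assume independent noise do not apply. In this work, we determine how well any policy can learn the ratio, given a time-invariant Lipschitz reward, a known cost, and any known stationary Gaussian noise with a spectral density. The answer is governed by the length of the shortest non-adaptive schedule that estimates a whole grid of ratios. We prove a logarithm-free lower bound in terms of this length and match it within $O(\log^{3/2}R)$ over $R$ rounds. The proof combines set disjointness, cube slicing, and maximum-volume rounding. As an application, take a scalar ratio, a 1-Lipschitz reward, and noise caused only by unit-variance first-order autoregressive report errors with correlation time $1\le\kappa\le\sqrt R$. The minimax regret is then $\Theta(\kappa^{1/5}R^{2/5})$, whereas independent reward noise gives the exponent $2/3$.

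## I. Introduction

Edge devices differ in both resources and data, so sparse FL assigns each client its own submodel. A small submodel is cheap to train but may learn little. FedMP [2] and FedLPS [1] treat this trade-off as a bandit problem over a continuum of sparse ratios. In the P-UCBV policy of Xue et al. [1], the ratio $s_r$ used in round $r$ earns

$$G_r=\frac{U(a^r)-U(a^{r-1})}{T(s_r)},\tag{1}$$

where $a^r$ is the reported accuracy, $U$ is a utility function, and $T$ is the local cost. No regret bound is given in [1]. We ask how good any replacement for P-UCBV could be.

This question raises two challenges.

1. **Correlated noise.** An error in one report enters two consecutive rewards with opposite signs. The errors may also be correlated with each other, since all reports use the same local data.
2. **Concentrated information.** The gain of one round shifts every later report, so a single round can be very informative when the other gains are known. Classical lower bounds hide one bump in a known function and require every round to be weakly informative.

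For independent noise, the minimax regret exponent of Lipschitz bandits in dimension $d$ is $(d+1)/(d+2)$ [3]–[6]. For dependent noise, prior upper bounds recover the independent rates under mixing conditions [7], [8]. To our knowledge, no matching upper and lower bounds were known for general stationary Gaussian noise.

We show that, in the worst case, adaptively finding one good ratio is as hard as non-adaptively estimating a whole grid of them. Our contributions, under Assumptions 1–3 below, are as follows.

- We define a design quantity $\Gamma_R$ and prove that the minimax regret lies between $c\Gamma_R$ and $C\Gamma_R\log^{3/2}R$. The constants do not depend on the noise (Theorem 1).
- We derive an explicit lower bound from the noise spectrum (Theorem 2). It gives the exact regret exponent for spectra of order $|\omega|^{2q}$ with $q\ge0$.
- For a scalar ratio and noise caused only by report errors of fixed variance, regret $\tilde O(\sqrt R)$ is achievable without knowing their correlation. First-order autoregressive errors show that $\sqrt R$ is unavoidable in the worst case. For these errors we obtain the rate within constants, up to the hardest correlation time (Theorem 3).

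## II. Preliminaries and Problem Formulation

**Ratio Decision.** Consider one client over $R\ge2$ rounds. In round $r$, a possibly randomized policy chooses $s_r\in[0,1]^d$ from its past observations. FedLPS has $d=1$, and larger $d$ allows layer-wise ratios. The policy observes only the numerator of (1), which we model as

$$Y_r=g(s_r)+Z_r .$$

Here $g$ is the unknown utility gain. The true reward is $\mu=g/T$.

**Assumption 1 (Lipschitz Reward).** The gain $g$ does not depend on the round, and $\mu$ is $L$-Lipschitz in the sup norm for a known $L>0$.

**Assumption 2 (Known Cost).** The cost $T$ is known, Lipschitz, non-constant, and scaled so that $T\ge1$.

**Assumption 3 (Stationary Gaussian Noise).** The process $Z$ is centered, Gaussian, and independent of the policy's random seed. It has a known spectral density $f$, not almost everywhere zero:

$$\mathbb E Z_rZ_{r+j}=\int_{-1/2}^{1/2}e^{2\pi \mathrm i j\omega}f(\omega)\,d\omega .$$

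The covariance matrix $\Sigma_n$ of $n$ consecutive noise values is then positive definite. Throughout, $c,C>0$ depend only on $d$ and $T$, and $[N]=\{1,\dots,N\}$.

**Regret.** With $\mu^*=\max\mu$, the *gap* of $s$ is $\mu^*-\mu(s)$. The minimax regret is

$$\mathrm{Reg}^*_R=\inf_{\text{policy}}\ \sup_g\ \mathbb E\sum_{r=1}^R\big(\mu^*-\mu(s_r)\big).$$

**Design Length.** An *$(N,\varepsilon)$-schedule* of length $n$ consists of labels $i_1,\dots,i_n\in[N]$ and vectors $w_1,\dots,w_N\in\mathbb R^n$ such that, for every $i$,

$$\sum_{r=1}^n w_i(r)\,x_{i_r}=x_i\quad\text{for all }x\in\mathbb R^N,\qquad w_i^\top\Sigma_nw_i\le\varepsilon^2 .$$

It is a fixed order of trials that estimates $N$ gains without bias and with standard deviation at most $\varepsilon$. Let $D(N,\varepsilon)$ be the least length of such a schedule, or $\infty$ if none exists. We set

$$D(\varepsilon)=D\big(\lceil L/\varepsilon\rceil^d,\varepsilon\big),\qquad \Gamma_R=\sup_{0<\varepsilon\le L}\ \varepsilon\min\{R,D(\varepsilon)\}.\tag{2}$$

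Taking $\varepsilon=L$ shows that $\Gamma_R\ge L$.

## III. The Scheduled Elimination Framework

### A. Overview

Our benchmark policy is standard phased elimination with one schedule per phase. Let $\varepsilon_h=L2^{-h}$, $\beta=2\sqrt{\log R}$, and $H=\lceil\log_2R\rceil$. Phase $h$ holds a set of active dyadic cubes of side $2^{-h}$. Initially $[0,1]^d$ is active.

**Algorithm 1: Scheduled Elimination.** For $h=0,1,\dots,H$:

1. If $h=H$ or fewer than $D(\varepsilon_h)$ rounds remain, play the center of any active cube until the end.
2. Map the labels of a shortest $(2^{dh},\varepsilon_h)$-schedule onto the active centers, and run the schedule.
3. For each active cube $Q$, divide the estimate of one of its labels by the cost at its center to obtain $\hat\mu(Q)$.
4. Keep the cubes with $\hat\mu(Q)\ge\max\hat\mu-(2\beta+1)\varepsilon_h$. Their children form the next active set.

We do not claim that shortest schedules are efficiently computable. Section V uses explicit ones.

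### B. Regret Guarantee

**Lemma 1.** *Under Assumptions 1–3, Algorithm 1 has regret at most $C\Gamma_R\log^{3/2}R$.*

*Proof.* The phases start at deterministic times. The error of label $i$ is the inner product of $w_i$ with a fixed window of $Z$, whichever ratio carries that label. It is therefore centered Gaussian with variance at most $\varepsilon_h^2$.

Every label occurs in its schedule, so at most $R$ errors arise. With probability at least $1-2/R$, each has absolute value at most the corresponding $\beta\varepsilon_h$.

On this event, a cube containing a maximizer always survives, and every point of a cube surviving phase $h$ has gap at most $(4\beta+2)\varepsilon_h$. Hence every ratio played in phase $h$ has gap at most $(8\beta+4)\varepsilon_h$.

A phase $h<H$ lasts at most $\min\{R,D(\varepsilon_h)\}$ rounds, and $R\varepsilon_H\le L\le\Gamma_R$. The regret is thus at most $(8\beta+4)(H+1)\Gamma_R+2L$. ∎

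The same proof applies to longer schedules, with their lengths in place of $D$.

## IV. Further Analysis

We now prove the lower bound. Fix $n$ and write $\Sigma=\Sigma_n$. For an $n\times N$ matrix $A$, let $\mathrm{tail}_k(A)$ be the sum of all but the $k$ largest eigenvalues of the information matrix $A^\top\Sigma^{-1}A$.

Lemma 2 shows that this tail is small unless many gains can be estimated together. Lemma 3 shows that a small tail prevents any adaptive search from succeeding, however large the top eigenvalues are.

### A. Rounding Analysis

An *$(m,\varepsilon)$-family* consists of disjoint sets $I_1,\dots,I_m\subseteq[n]$ and vectors $w_1,\dots,w_m$ with $\langle w_i,\mathbf 1_{I_j}\rangle=\mathbf 1\{i=j\}$ and $w_i^\top\Sigma w_i\le\varepsilon^2$.

**Lemma 2.** *Suppose that no $(m,\varepsilon)$-family exists. Then every $A\in[0,1]^{n\times N}$ with at most one nonzero entry per row satisfies $\mathrm{tail}_{2m}(A)\le N/\varepsilon^2$.*

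*Proof.* Measure distances and volumes in the norm $\|\Sigma^{-1/2}v\|_2$. Choose $S\subseteq[N]$, and for each $j\in S$ a subset $I_j$ of the support of column $j$, to maximize

$$\varepsilon^{|S|}\,\mathrm{Vol}(\mathbf 1_{I_j}:j\in S).$$

Here Vol is the volume of the spanned parallelepiped, and the empty choice has value 1. The sets $I_j$ are disjoint. Let $E$ be the span of their indicators.

**Removing a vector** cannot increase the objective. Each chosen indicator is therefore at distance at least $1/\varepsilon$ from the span of the others. So some linear functional of dual norm at most $\varepsilon$ equals 1 on it and 0 on the others. The dual norm of $w$ is $(w^\top\Sigma w)^{1/2}$, so we have an $(|S|,\varepsilon)$-family. It follows that $|S|<m$.

**Adding a vector** cannot increase the objective either. For $j\notin S$, the indicator of every subset of the support of column $j$ is thus within $1/\varepsilon$ of $E$. Column $j$ is a convex combination of these indicators, so it is also within $1/\varepsilon$ of $E$.

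**Enlarging $E$** by the columns indexed by $S$ gives a space of dimension at most $2m$ that is within $1/\varepsilon$ of every column. Hence $\Sigma^{-1/2}A$ is within Frobenius distance $\sqrt N/\varepsilon$ of a matrix of rank at most $2m$. The Eckart–Young theorem completes the proof. ∎

### B. Information Analysis

We use Ball's cube slicing theorem [10]: the intersection of $[-\frac12,\frac12]^N$ with a linear subspace of codimension $k$ has $(N-k)$-dimensional volume at most $2^{k/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. Consequently, *the orthogonal projection of a uniform point of a unit cube onto any $k$-dimensional subspace has density at most $2^{k/2}$.*

**Lemma 3.** *Let $c_0=2^{-22}$, $N\ge8$, and $k\le c_0N$. A randomized procedure adaptively chooses $\alpha_1,\dots,\alpha_n\in\mathbb R^N$, observes $\langle\alpha_r,x\rangle+Z_r$ after each choice, and outputs $J\in[N]$. Suppose that every matrix $A$ with rows $\alpha_r$ that it can produce has $\mathrm{tail}_k(A)\le c_0N$. Then there are $x\in[0,8]^N$ and $i\in[N]$ with*

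$$x_i\ge1+\max_{j\ne i}x_j\qquad\text{and}\qquad\mathbb P_x(J=i)<3/4 .$$

*Proof.* Suppose that no such $x$ and $i$ exist.

**Splitting the experiment between two players.** Given $a,b\in\{0,1\}^N$, draw independently

$$x'\sim\mathrm{Unif}(3a+[0,1]^N),\quad x''\sim\mathrm{Unif}(3b+[0,1]^N),\quad Z',Z''\sim\mathcal N(0,\Sigma/2).$$

In round $r$, the players announce $Y'_r=\langle\alpha_r,x'\rangle+Z'_r$ and $Y''_r=\langle\alpha_r,x''\rangle+Z''_r$. The procedure receives their sum, so it runs on $x=x'+x''\in[0,8]^N$.

If $i$ is the only index with $a_i=b_i=1$, then $x_i\ge6$ and all other coordinates are at most 5. In that case $J=i$ with probability at least $3/4$.

Let the transcript $\Pi$ consist of the seed and all announcements. It determines $A$ and $J$. For fixed $x',x''$ and a fixed seed, the map from announcements to noises shifts each coordinate by a function of earlier ones, so it preserves Lebesgue measure.

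With $\varphi$ the density of $\mathcal N(0,\Sigma/2)$, define

$$\ell'(x)=\varphi(Y'-Ax),\qquad \ell''(x)=\varphi(Y''-Ax).$$

Given $(a,b)$, the transcript then has density

$$p_{a,b}=\Big(\int_{3a+[0,1]^N}\ell'\Big)\Big(\int_{3b+[0,1]^N}\ell''\Big)\tag{3}$$

relative to the product of the seed's law and Lebesgue measure.

**Bounding the information from above.** Let $t=2^{13}$, and let $\gamma$ denote the law $\mathcal N(0,tI)$ on any Euclidean space. The function

$$\bar p=\Big(\int\ell'\,d\gamma\Big)\Big(\int\ell''\,d\gamma\Big)$$

is a probability density, namely that of $\Pi$ when $x',x''$ are drawn independently from $\gamma$. We bound $p_{a,b}/\bar p$ at each fixed transcript, so adaptivity plays no role in this step.

The function $-\log\ell'$ is quadratic with Hessian $M=2A^\top\Sigma^{-1}A$. Let $V$ be spanned by $k$ leading eigenvectors of $M$, and let $M_\perp$ be the restriction of $M$ to $V^\perp$. For $v\in V$ and $u\in V^\perp$, we can factor $\ell'(v+u)=\ell_1(v)\ell_2(u)$. When $v+u$ lies in the cube $3a+[0,1]^N$, both $\|v\|^2$ and $\|u\|^2$ are at most $16N$.

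For such $u$, Gaussian integration gives

$$\ell_2(u)\le e^{8N/t}\sup_{z\in V^\perp}\ell_2(z)e^{-\|z\|^2/(2t)}=e^{8N/t}\det(I+tM_\perp)^{1/2}\int\ell_2\,d\gamma .$$

Moreover, $\det(I+tM_\perp)^{1/2}\le\exp(t\operatorname{tr}M_\perp/2)\le e^{tc_0N}$.

The projection of the uniform law on the cube onto $V$ has density at most $2^{k/2}$. On its support, the density of $\gamma$ is at least $(2\pi t)^{-k/2}e^{-8N/t}$. The average of $\ell_1(v)$ over the cube is therefore at most

$$(4\pi t)^{k/2}e^{8N/t}\int\ell_1\,d\gamma .$$

Multiplying these bounds and treating $\ell''$ in the same way yields

$$\log\frac{p_{a,b}}{\bar p}\le\frac{32N}{t}+2tc_0N+k\log(4\pi t)\le\frac{3N}{256}.$$

Mutual information is at most the average KL divergence to any fixed law. Hence, for every distribution of $(a,b)$,

$$I(a,b;\Pi)\le 3N/256.\tag{4}$$

**Bounding the information from below.** This step is the set disjointness argument of Bar-Yossef et al. [9], adapted to a search problem.

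Independently for each $i$, choose a uniform bit $X_i$ and a uniform owner $O_i\in\{1,2\}$. Set $(a_i,b_i)=(X_i,0)$ if $O_i=1$, and $(a_i,b_i)=(0,X_i)$ otherwise. Since the bits are independent given $O$,

$$I(a,b;\Pi)\ge I(X;\Pi\mid O)\ge\sum_iI(X_i;\Pi\mid O).$$

Fix $i$ and the other owners $O_{-i}$. Let $P^{yz}$ be the law of $\Pi$ when $(a_i,b_i)$ is set to $(y,z)$ and the other bits are random. Given $O_{-i}$, the vectors $a_{-i}$ and $b_{-i}$ are independent. By (3), the densities thus satisfy $p^{00}p^{11}=p^{10}p^{01}$. For the Hellinger distance, defined by $d_H^2(P,P')=1-\int\sqrt{pp'}$, this gives

$$d_H(P^{00},P^{11})=d_H(P^{10},P^{01}).$$

A uniform bit that selects between $P$ and $P'$ has mutual information at least $d_H^2(P,P')/2$ with the sample. This follows from $\mathrm{KL}\ge2d_H^2$ and the triangle inequality through the mixture. Averaging over $O_{-i}$ and using $\mathrm{TV}^2\le2d_H^2$, we obtain

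$$\begin{aligned}I(X_i;\Pi\mid O)&\ge\tfrac14\,\mathbb E\big[d_H^2(P^{00},P^{10})+d_H^2(P^{00},P^{01})\big]\\&\ge\tfrac18\,\mathbb E\,d_H^2(P^{00},P^{11})\ \ge\ \tfrac1{16}\delta_i^2,\end{aligned}$$

where $\delta_i=\mathbb E\big[P^{11}(J=i)-P^{00}(J=i)\big]$.

We have $P^{11}(J=i)\ge3/4$, while $\mathbb E P^{00}(J=i)=\mathbb P(J=i\mid X_i=0)\le2\,\mathbb P(J=i)$. The average of the $\delta_i$ is thus at least $3/4-2/N\ge1/2$. By convexity, $I(a,b;\Pi)\ge N/64$, which contradicts (4). ∎

### C. Minimax Regret Analysis

**Theorem 1.** *Under Assumptions 1–3, for all $R\ge2$,*

$$c\,\Gamma_R\le\mathrm{Reg}^*_R\le C\,\Gamma_R\log^{3/2}R,$$

*where $c,C>0$ depend only on $d$ and $T$.*

*Proof.* Lemma 1 gives the upper bound. For the lower bound, fix $0<\varepsilon\le L$ and let $m=\lceil L/\varepsilon\rceil^d$.

The first round alone costs at least $L/2$ on one of the rewards $\mu(s)=\pm Ls^{(1)}$, where $s^{(1)}$ is the first coordinate. This settles the case $D(\varepsilon)\le2$. Otherwise, let $n$ be the largest integer with $n\le R$ and $2n<D(\varepsilon)$. Then $n\ge\min\{R,D(\varepsilon)\}/4$, and it suffices to force regret $c\varepsilon n$ in the first $n$ rounds.

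**At least one of the following statements fails:**

- (i) An $(m,\varepsilon/3)$-family exists in $[n]$.
- (ii) Some $w_0\in\mathbb R^n$ has $\langle w_0,\mathbf 1\rangle=1$ and $w_0^\top\Sigma w_0\le\varepsilon^2/9$.

Suppose that both hold. In $n$ rounds, use label $i$ on $I_i$ and label 1 elsewhere. Then use label 1 for $n$ more rounds. If $Y^{(1)},Y^{(2)}$ are the two observation vectors, then

$$\langle w_i,Y^{(1)}-Y^{(2)}\rangle+\langle w_0,Y^{(2)}\rangle$$

has mean $(x_i-x_1)+x_1=x_i$. By stationarity and the triangle inequality, its standard deviation is at most $\varepsilon$. This contradicts $2n<D(\varepsilon)$.

**If (i) fails,** let $K=2^{23}$ and partition $[0,1]^d$ into $N=K^dm$ equal cubes with centers $z_j$. Define

$$\phi_j(s)=\big(1-2K\lceil L/\varepsilon\rceil\,\|s-z_j\|_\infty\big)_+,\qquad\eta=\frac{\varepsilon}{32K\max T}.$$

Each $\phi_j$ vanishes outside the interior of its cube and is $(4KL/\varepsilon)$-Lipschitz. Hence $\mu_x=\eta\sum_jx_j\phi_j$ is $L$-Lipschitz for every $x\in[0,8]^N$.

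Under the gain $T\mu_x$, the observations are $Y=(\eta\max T)Ax+Z$, where $A_{rj}=T(s_r)\phi_j(s_r)/\max T$. Lemma 2 applies to every such $A$ and gives

$$\mathrm{tail}_{2m}\big((\eta\max T)A\big)\le\frac{9N}{(32K)^2}\le c_0N .$$

Also $2m\le c_0N$. Let $J$ index the cube played in a uniformly random round $r\le n$. Lemma 3 supplies $x$ and $i$ with $\mathbb P(J\ne i)>1/4$ such that every ratio outside cube $i$ has gap at least $\eta$. The regret is at least $\eta n/4$.

**If (ii) fails,** then $\mathbf 1^\top\Sigma^{-1}\mathbf 1<9/\varepsilon^2$, since the least variance in (ii) is $(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$. Take the constant gains $g=\pm\eta$, where $\eta=c\varepsilon\le\varepsilon/6$ is small enough for $\eta/T$ to be $L$-Lipschitz.

The observations are $\pm\eta\mathbf 1+Z$ regardless of the policy. Their KL divergence is $2\eta^2\mathbf 1^\top\Sigma^{-1}\mathbf 1\le1/2$, so their total variation distance is at most $1/2$. At every ratio, the two gaps sum to $\eta\theta$, where $\theta=\max(1/T)-\min(1/T)>0$. The two regrets therefore sum to at least $n\eta\theta/2$.

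Taking the supremum over $\varepsilon$ completes the proof. ∎

**Monotone Gains.** Suppose that $T$ is affine and strictly increasing in each coordinate. All hard rewards above are bounded by $L$. Adding the known function $CL\,T$ to their gains makes these gains positive and increasing, and changes neither the gaps nor the available information. The lower bound thus holds even if larger submodels are known to gain more.

**Constant Cost.** If $T$ is constant, only differences of gains matter. Theorem 1 then holds with schedules that estimate $x_i-x_1$ instead of $x_i$. Indeed, Algorithm 1 is invariant under a common shift of its estimates, and statement (i) alone yields such a schedule of length $2n$.

## V. Evaluation on Noise Models

We evaluate $\Gamma_R$ analytically to answer two questions.

- **Q1:** What limit can be read directly from the noise spectrum?
- **Q2:** What is the best regret for the accuracy differences in (1)?

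### A. Effect of the Spectrum (Q1)

Let $B(\varepsilon)$ be the largest bandwidth that carries noise power at most $\varepsilon^2$:

$$B(\varepsilon)=\sup\Big\{|E|:\ E\subseteq[-\tfrac12,\tfrac12],\ \int_Ef\le\varepsilon^2\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3, $D(N,\varepsilon)\ge N/(2B(\varepsilon))$. Consequently,*

$$\mathrm{Reg}^*_R\ge c\sup_{0<\varepsilon\le L}\ \varepsilon\min\Big\{R,\frac{(L/\varepsilon)^d}{B(\varepsilon)}\Big\}.$$

*Proof.* In an $(N,\varepsilon)$-schedule of length $n$, choose $k=\lceil N/2\rceil$ labels that are each used at most $2n/N$ times. Put their indicator vectors in the columns of $A$ and their estimators in the columns of $W$.

Then $A^\top W=I$ and $\|A\|^2\le2n/N$. Hence $WW^\top\succeq\frac N{2n}P$, where $P$ is the rank-$k$ orthogonal projector onto the range of $W$.

Let $e_\omega=(e^{2\pi\mathrm ir\omega})_{r\le n}$ and $\psi(\omega)=\frac{N}{2kn}\|Pe_\omega\|^2$. We have $0\le\psi\le1$, $\int\psi=N/(2n)$, and

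$$\int f\psi=\frac N{2kn}\operatorname{tr}(\Sigma_nP)\le\frac1k\operatorname{tr}(W^\top\Sigma_nW)\le\varepsilon^2 .$$

Among $[0,1]$-valued functions with a given integral, $\int f\psi$ is minimized by the indicator of a set on which $f$ is smallest. Thus $B(\varepsilon)\ge N/(2n)$. Theorem 1 gives the regret bound. ∎

**Corollary 1.** *Let Assumptions 1–3 hold with $L$ fixed and $f(\omega)\asymp|\omega|^{2q}$ on $[-\frac12,\frac12]$ for some $q\ge0$. Then $\Gamma_R\asymp R^{1-1/p}$, where $p=d+2/(2q+1)$. The constants may also depend on $L$ and $f$.*

*Proof.* Every set $E$ has $\int_Ef\gtrsim|E|^{2q+1}$, so Theorem 2 gives $D(\varepsilon)\gtrsim\varepsilon^{-p}$.

Conversely, fix an integer $j>q+1/2$ and give each label $jm$ consecutive rounds. Weight them by the $j$-fold convolution of the uniform law on $m$ consecutive integers. Its Fourier transform has modulus at most $\min\{1,(2m|\omega|)^{-j}\}$, so the variance is $O(m^{-(2q+1)})$. Hence $D(\varepsilon)\lesssim\varepsilon^{-p}$. Since $p>1$, the claim follows from (2). ∎

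For $d=1$, the regret exponent is $2/3$ when $q=0$ and $2/5$ when $q=1$.

The bandwidth alone cannot replace $D$ in Theorem 1. For independent standard normal $\xi_r$, the noises $Z_r=\xi_r-\xi_{r-j}$ have the same function $B$ for every lag $j\ge1$. Yet for $d=1$, lag 1 gives the exponent $2/5$, while lag $R$ makes $Z_1,\dots,Z_R$ independent and gives $2/3$.

### B. Accuracy-Difference Rewards (Q2)

Suppose that the reported utility $U(a^r)$ equals its true value plus an error $\xi_r$, and that the true value grows by $g(s_r)$ in round $r$. Then $Z_r=\xi_r-\xi_{r-1}$.

**Theorem 3.** *Let $d=1$, let Assumptions 1–2 hold, and let $Z_r=\xi_r-\xi_{r-1}$. Here $\xi$ is a centered stationary Gaussian process, independent of the seed, with a spectral density and variance $\sigma^2>0$.*

*(a) A policy that knows $\sigma$ but not the correlations has regret at most $C(L+\sqrt{L\sigma R})\log^{3/2}R$.*

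*(b) Suppose that $\mathbb E\xi_r\xi_{r+j}=\sigma^2(1-1/\kappa)^{j}$ for all $j\ge1$ and a known $\kappa\ge1$. Define*

$$\Phi=\min\Big\{(L^3\sigma^2\kappa R^2)^{1/5},\ (L\sigma^2R^2/\kappa)^{1/3}\Big\}.$$

*If $L\log R\le\Phi\le LR$, then $c\,\Phi\le\mathrm{Reg}^*_R\le C\,\Phi\log^{3/2}R$.*

*(c) If the conditions of (b) hold and $\kappa\le\sqrt{\sigma R/L}$, then $\mathrm{Reg}^*_R=\Theta\big((L^3\sigma^2\kappa R^2)^{1/5}\big)$.*

The rate $\Phi$ first rises and then falls with $\kappa$. Its peak is $\sqrt{L\sigma R}$, at $\kappa=\sqrt{\sigma R/L}$. For fixed $L,\sigma$ and large $R$, part (a) is therefore optimal up to logarithms in the worst case over correlations.

*Proof.* Suppose that a block of $C(1+\nu(\varepsilon))$ rounds estimates one gain with standard deviation at most $\varepsilon$, where $\nu$ is decreasing. Let $\varepsilon_*$ solve $L\nu(\varepsilon_*)=R\varepsilon_*$. Concatenating blocks gives a schedule. Splitting the supremum in (2) at $\varepsilon_*$ then yields

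$$\Gamma_R\le C(L+R\varepsilon_*).\tag{5}$$

**For (a),** the average of $m$ consecutive observations has error $(\xi_{r+m}-\xi_r)/m$. Its standard deviation is at most $2\sigma/m$ for all correlations. Run Algorithm 1 with these blocks and use $\nu(\varepsilon)=\sigma/\varepsilon$ in (5).

**For the lower bound in (b),** let $\rho=1-1/\kappa$. The innovations $e_r=\xi_r-\rho\xi_{r-1}$ are independent, with variance $\sigma^2(1-\rho^2)\in[\sigma^2/\kappa,2\sigma^2/\kappa]$. With $y=4\sin^2(\pi\omega)\ge16\omega^2$, the spectral density of $Z$ satisfies

$$f(\omega)=\frac{\sigma^2(1-\rho^2)\,y}{\kappa^{-2}+\rho y}\ge\frac{\sigma^2}{2\kappa}\min\{1,16\kappa^2\omega^2\}.$$

At least half of any set $E$ lies in $\{|\omega|\ge|E|/4\}$. Hence $\int_Ef\ge\frac{\sigma^2}4\min\{|E|/\kappa,\ \kappa|E|^3\}$. It follows that $B(\varepsilon)\le4/\nu(\varepsilon)$ for

$$\nu(\varepsilon)=\min\Big\{\nu_1(\varepsilon),\frac{\sigma^2}{\kappa\varepsilon^2}\Big\},\qquad\nu_1(\varepsilon)=\Big(\frac{\kappa\sigma^2}{\varepsilon^2}\Big)^{1/3}.$$

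For this $\nu$ we have $\varepsilon_*=\Phi/R\le L$. Theorem 2 at $\varepsilon_*$ gives $\mathrm{Reg}^*_R\ge c\Phi$.

**For the upper bound in (b),** the plain block average has variance $2\sigma^2(1-\rho^m)/m^2\le2\sigma^2/(\kappa m)$.

A second estimator plays $s$ in rounds $r+1,\dots,r+2m$. With $S_0=0$ and $S_j=Y_{r+1}+\dots+Y_{r+j}$, we have

$$V_j:=S_j-\rho S_{j-1}=g(s)\Big(1+\frac{j-1}\kappa\Big)-\frac{\xi_r}\kappa+e_{r+j}.$$

Consider

$$\hat g=\frac\kappa{m^2}\sum_{j=1}^m(V_{m+j}-V_j).\tag{6}$$

The error $\hat g-g(s)$ involves only the innovations inside the block. It is centered Gaussian with variance at most $4\kappa\sigma^2/m^3$. Using the better of the two estimators, we can apply (5) with the function $\nu$ above. Theorem 1 then proves (b).

**For (c),** the first term of $\Phi$ is the smaller one, so $L\nu_1(\varepsilon_*)=R\varepsilon_*=\Phi$. We remove the logarithms by optimistic tree search [5], analyzed in the manner of MOSS [15].

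Let $H$ now be the least integer $h\ge0$ with $\varepsilon_h\le\varepsilon_*$. Then $\varepsilon_H>\varepsilon_*/2$ and $H\le C\log R$. To evaluate a dyadic interval $Q$ of depth $h$, apply (6) at its center with standard deviation at most

$$v_h=\frac{\varepsilon_h}{1+(H-h)_+},$$

and divide by the cost to obtain $\hat\mu(Q)$. This takes $b_h\le C(1+\nu_1(v_h))$ rounds.

The policy first evaluates $[0,1]$. Until time runs out, it splits the leaf with the largest index $\hat\mu(Q)+2\varepsilon_h$ and evaluates both halves.

Each evaluation error uses fresh innovations. We may therefore draw standard normal variables $\zeta_Q$ in advance, such that the error at $Q$ has absolute value at most $v_h|\zeta_Q|$. Let $Q_h^*$ be nested dyadic intervals containing a maximizer, and set

$$\Lambda=\sup_h\big(v_h|\zeta_{Q^*_h}|-\varepsilon_h\big)_+ .$$

Since $\mathbb E(|\zeta|-u)_+\le e^{-u^2/2}$ for $u\ge0$,

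$$\mathbb E\Lambda\le\sum_{h\le H}\varepsilon_he^{-(1+H-h)^2/2}+\sum_{h>H}\varepsilon_h\le C\varepsilon_H .$$

Some $Q_h^*$ is always a leaf, and its index is at least $\mu^*-\Lambda$. So whenever an interval $Q$ of depth $h$ is split, all its points have gap at most $\Lambda+\varepsilon_h(3+|\zeta_Q|)$. Summing over all dyadic intervals bounds the regret by

$$Lb_0+R(\mathbb E\Lambda+4\varepsilon_H)+\sum_{h\ge0}2^{h+1}b_{h+1}\,\mathbb E\big(\varepsilon_h(3+|\zeta|)-4\varepsilon_H\big)_+ .$$

For $h\le H$, the summand is at most $8Lb_{h+1}$. Since $\sum_j((1+j)2^{-j})^{2/3}$ converges,

$$\sum_{h\le H+1}b_h\le C\big(\log R+\nu_1(\varepsilon_*)\big).$$

For $h=H+j$ with $j\ge1$, the summand is at most $CL2^j(1+\nu_1(\varepsilon_*))e^{-4^j/2}$, which is summable in $j$. The regret is thus at most $C\big(R\varepsilon_*+L\log R+L\nu_1(\varepsilon_*)\big)\le C\Phi$. ∎

Theorem 3 requires that all noise comes from the reports. If training adds independent white Gaussian noise of variance $\tau^2$ to each gain, then $f\ge\tau^2$. Theorem 2 then restores the lower bound $c\min\{LR,(L\tau^2R^2)^{1/3}\}$.

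## VI. Related Work

**Bandits for Training Decisions.** FedMP [2] selects pruning ratios with a bandit, and the reward (1) and its continuous arm space are taken from FedLPS [1]. Graves et al. [16] also use learning progress as a bandit reward. Our bounds concern the ratio decision and are separate from the convergence analysis of model parameters in [1].

**Lipschitz Bandits and Dependent Noise.** The rates for independent noise are due to [3]–[5]. Ozaki and Liu [6] state the Gaussian lower bound with explicit dependence on $L$ and the noise level. Kleinberg et al. [4] obtain faster rates for special noise distributions, still independent across rounds. Azar et al. [7] and Abélès et al. [8] prove upper bounds under mixing conditions, for continuum and linear bandits respectively. Theorem 1 needs Gaussian noise with known covariance, but it needs no mixing rate, and it captures the cases in which dependence lowers the exponent. Non-adaptive treatment designs under correlated errors are classical [13].

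**Lower Bound Techniques.** The direct-sum and Hellinger argument in Lemma 3 is from [9]. Communication reductions and Gaussian channel bounds are established tools for linear measurements; see Price and Woodruff [11]. Karpov and Zhang [12] use disjointness to bound communication between bandit agents. In our proof the players are fictitious, and the bounded resource is the number of rounds of a single learner. The maximum-volume principle is standard in low-rank approximation [14]. Our additions are the use of cube slicing [10] to control arbitrarily precise adaptive measurements without losing a logarithm, and the rounding of continuum policies to fixed schedules.

## VII. Conclusion

For time-invariant Lipschitz rewards, known costs, and known stationary Gaussian noise with a spectral density, a non-adaptive design length determines the minimax regret of ratio learning within $O(\log^{3/2}R)$. For a scalar ratio with report errors as the only noise, the reward of FedLPS permits regret of order $R^{2/5}$ when the errors are independent, and $\sqrt R$ up to logarithms under the worst correlation. No policy improves either exponent. Gains that drift during training, non-Gaussian noise, and the remaining logarithmic factor in Theorem 1 are left open.
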